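# Distributed Adaptive Quantization with a Single Counter: Order-Optimal Threshold Schemes in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of a parameter $|\theta|\le R\sigma$ by $N$ sensors that observe it in independent Gaussian noise of known variance $\sigma^2$ and each transmit one threshold comparison. The adaptive quantization (AQ) scheme of Fang and Li has asymptotic variance $\pi\sigma^2/(2N)$, but it uses the whole ordered sequence of bits. We ask how much of this performance survives when both the thresholds and the final estimate depend on the bits only through their running sum. The sensor index, $N$ and $R$ are known. For all $N\ge1$ and $R\ge1$, we prove that the minimax mean squared error is within absolute constant factors of $\sigma^2(\sqrt R/N+R^2/N^2)$. For fixed $R>0$ and $N\to\infty$, the error in units of $\sigma^2/N$ exceeds $\pi/2$ by an amount of order $\min\{R^2,\sqrt R\}$. Thus $\pi/2$ is unattainable on every fixed range. If thresholds are replaced by arbitrary binary quantizers, the factor $\sqrt R$ disappears.**

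***Index Terms*— Adaptive quantization, delta modulation, distributed estimation, minimax lower bound.**

## I. Introduction

Feedback allows a network of one-bit sensors to estimate a parameter almost as well as if the data were not quantized. To use feedback, the network must keep some record of what has been sent. The simplest record is an up/down counter, and this paper determines what can be achieved with it.

Suppose that $N$ sensors observe

$$x_n=\theta+w_n,\qquad n=1,\dots,N,\qquad |\theta|\le R\sigma, \tag{1}$$

where the $w_n$ are independent $\mathcal N(0,\sigma^2)$ variables and $N,R,\sigma$ are known. Sensor $n$ sends $b_n=+1$ if $x_n>\tau_n$ and $b_n=-1$ otherwise. We call $S_n=b_1+\dots+b_n$ the *tally*, with $S_0=0$. In a *tally scheme*, $\tau_n$ is an arbitrary function of $n$ and $S_{n-1}$, and the fusion center (FC) estimates $\theta$ from $S_N$ alone.

Fang and Li [1] choose $\tau_n$ as the maximum likelihood (ML) estimate based on the earlier bits. They show that the Cramér-Rao bound (CRB) of this scheme is asymptotic to $\pi\sigma^2/(2N)$, and they note that sensor $n$ has $2^{n-1}$ possible thresholds. Their two baselines are much simpler. In fixed quantization (FQ) [2], [3] the tally is a sufficient statistic, and in delta modulation [4] the threshold is a multiple of the tally. This raises the question of whether a better rule could combine the accuracy of the ML scheme with the simplicity of a counter.

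Later work leaves this question open. Kipnis and Duchi [5] proved that $\pi/2$ is optimal among sequential one-bit schemes. The dependence on the range was determined up to constants in [6], and for general tail classes in [7]. In these works the FC receives the individual bits. For the tally, identically dithered thresholds with a dither unknown to the FC have error at least of order $R^2\sigma^2/N$ [8]. The threshold of a delta modulator with a small step $\delta$ has stationary variance of order $\delta\sigma$ (cf. [9]). This is of order $R\sigma^2/N$ for the smallest step that covers the range.

Finite-memory estimation is surveyed in [10]. A clocked $K$-state machine with unrestricted transitions can estimate a bounded Gaussian mean with error of order $1/N+1/K^2$ [11]. A tally has $N+1$ final values, so the number of states alone does not suggest any loss for fixed $R$.

In this paper, we find the order of the minimax mean squared error (MSE) $\mathcal E(N,R)$ of tally schemes:

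$$\mathcal E(N,R)\asymp\sigma^2\left(\frac{\sqrt R}{N}+\frac{R^2}{N^2}\right),\qquad N\ge1,\ R\ge1. \tag{2}$$

The upper bound comes from a scheme in which different parts of the range take turns using the counter. The lower bound rests on the fact that tally trajectories cannot cross without meeting. The same argument shows that no tally scheme attains $\pi/2$ uniformly on an interval, however short.

Section II defines the problem and reviews the basic schemes. Section III presents the new scheme, the bound on its CRB and the minimax results. Section IV compares the approaches.

## II. Tally Schemes and Basic Approaches

From now on $\sigma=1$. We write $\phi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line.

Thresholds may equal $\pm\infty$, which forces the bit. The thresholds and the estimator may also depend on a shared random seed that is independent of the noise. We define

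$$\mathcal E(N,R)=\inf\ \sup_{|\theta|\le R}E_\theta(\hat\theta-\theta)^2,$$

where the infimum is over all tally schemes. Let $J(\theta)$ be the Fisher information in $S_N$ given the seed, averaged over the seed. It is at most the information in all the bits, which is computed in [1, Eq. (16)]:

$$J(\theta)\le\sum_{n=1}^NE_\theta\,G(\theta-\tau_n),\qquad G(z)=\frac{\phi^2(z)}{\Phi(z)[1-\Phi(z)]}. \tag{3}$$

We use the van Trees inequality [12]. If $\lambda$ is a continuously differentiable density on $[-R,R]$ that vanishes at both ends, then

$$\int E_\theta(\hat\theta-\theta)^2\lambda(\theta)\,d\theta\ \ge\ \left[\int J\lambda+\int\frac{(\lambda')^2}{\lambda}\right]^{-1}. \tag{4}$$

For the cosine prior $\lambda(\theta)=R^{-1}\cos^2(\pi\theta/2R)$, the last integral equals $\pi^2/R^2$.

*Fixed quantization.* Let $\Psi_r(p)$ be $\Phi^{-1}(p)$ clipped to $[-r,r]$. This function has Lipschitz constant $1/\phi(r)$. Taking $\tau_n=0$ and applying $\Psi_R$ to the fraction of positive bits gives

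$$\mathcal E(N,R)\le\frac1{4N\phi^2(R)}=\frac{\pi e^{R^2}}{2N}. \tag{5}$$

*Nonadaptive thresholds.* If the thresholds are chosen in advance, the right side of (3) has integral at most $CN$ over the real line. By (4), the worst-case MSE is then at least $cR/N$ for $R\ge1$, even if the FC sees every bit.

*Delta modulation.* Here $\tau_n=\delta S_{n-1}$. Appendix A shows that, for $|\theta|\le R$ and $T\ge2R/\delta$,

$$E_\theta\big(|\delta S_T-\theta|-\max\{1,\delta\}\big)_+^2\le C\delta^2. \tag{6}$$

## III. Tally-Based Adaptive Quantization

### A. AQ via Time Sharing

We first locate $\theta$ near an integer $j$ and then run FQ with threshold $j$. An FQ run of $k^2$ sensors needs about $k^2$ counter values, but its result can be stored in about $k$ values. Neighboring integers can therefore take turns in one workspace.

We group the sensors in pairs and call $S_n/2$, for even $n$, the *position*. In an *up-round*, the first sensor uses a threshold that depends on the position, and the second sends $+1$. The position increases by one if the first bit is positive and otherwise stays fixed. A *down-round* is defined symmetrically.

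Forced bits allow the positions to be relabeled. Let $f$ be a nondecreasing integer-valued map on the positions that can currently occur, with $|f(z)-z|\le d$. Run $d$ up-rounds and then $d$ down-rounds, moving toward the target $f(z)$ whenever the round permits. With $\bar z=\max\{z,f(z)\}$, the positions after $t$ rounds of the two phases are

$$\min\{z+t,\bar z\}\qquad\text{and}\qquad\max\{\bar z-t,f(z)\}.$$

If $f(z)<f(z')$, then $z<z'$, and both expressions are strictly smaller for $z$ than for $z'$. The current position therefore always determines the target. Hence a tally scheme can carry out $f$ with $4d$ sensors.

Let $R,k\ge1$ be integers and put $g=\min\{k,\lceil\sqrt R\rceil\}$. Divide the integers $-R,\dots,R$ into consecutive groups of size $g$, the last possibly shorter. Give each group a block of consecutive positions containing, from bottom to top,

- $g$ *shelves* of $k+1$ positions each,
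- one *workspace* of $k^2+1$ positions,
- $g$ *waiting positions*, one for each member, in increasing order.

Stack the blocks in increasing order, starting at position $0$. The scheme has three steps.

1. Run delta modulation with $\delta=1/k$ for $T=2Rk$ sensors. Let $j$ be the integer in $[-R,R]$ nearest to $\delta S_T$. Relabel the position to the waiting position of $j$.

2. For $i=1,\dots,g$, do the following in every block that has an $i$th member. Relabel its $i$th waiting position to the bottom of the workspace. Run $k^2$ up-rounds, using that member as the threshold in the workspace and $+\infty$ elsewhere. Then relabel workspace position $Y\in\{0,\dots,k^2\}$ to position $y=\lfloor Y/k\rfloor$ of shelf $i$. All other positions that can occur stay fixed.

3. Let any remaining sensors send $+1$. The FC reads $(j,y)$ from $S_N$ and outputs $\hat\theta=j+\Psi_2(y/k)$.

In turn $i$, the filled shelves lie below shelf $i$, and the members still waiting lie above member $i$. Thus every relabeling is nondecreasing.

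*Proposition 1:* This scheme needs at most $C(\sqrt R\,k^2+Rk)$ sensors and has MSE at most $C/k^2$ for every $|\theta|\le R$.

*Proof:* See Appendix A. ■

### B. CRB

The CRB for estimation from the tally is $1/J(\theta)$. FQ achieves $J(\theta)=2N/\pi$ at a single point. The next result limits the average information

$$\bar J=\frac1{2R}\int_{-R}^RJ(\theta)\,d\theta .$$

*Proposition 2:* Every tally scheme satisfies

$$\bar J\le\frac{CN}{\sqrt R}\qquad\text{if }1\le R\le N, \tag{7}$$

$$\bar J\le\Big(\frac2\pi-cR^2\Big)N\qquad\text{if }0<R\le1\text{ and }N\ge C/R^2. \tag{8}$$

*Proof:* See Appendix B. ■

The proof traps the trajectory for $\theta$ between the trajectories for $\theta-h$ and $\theta+h$. The tally can carry much more information than $h^{-2}$ only if the area between these two trajectories is large. Different values of $\theta$ compete for a total area of order $N^2$.

### C. Minimax Error

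*Proposition 3:* For all $N\ge1$ and $R\ge1$,

$$c\left(\frac{\sqrt R}N+\frac{R^2}{N^2}\right)\le\mathcal E(N,R)\le C\left(\frac{\sqrt R}N+\frac{R^2}{N^2}\right). \tag{9}$$

For every fixed $R>0$, with $\psi(R)=\min\{R^2,\sqrt R\}$,

$$\frac\pi2+c\,\psi(R)\le\liminf_{N\to\infty}N\mathcal E(N,R)\le\limsup_{N\to\infty}N\mathcal E(N,R)\le\frac\pi2+C\psi(R). \tag{10}$$

*Proof:* See Appendix C. ■

The term $R^2/N^2$ arises because the tally has only $N+1$ values. The factor $\sqrt R$ depends on the use of thresholds, as the next result shows.

*Proposition 4:* Suppose that sensor $n$ may test whether $x_n$ lies in an arbitrary Borel set depending on $n$, $S_{n-1}$ and the seed. Suppose that the FC still sees only $S_N$ and the seed. For all $N\ge1$ and $R\ge1$, the minimax MSE is then within absolute constant factors of $1/N+R^2/N^2$.

*Proof:* See Appendix D. ■

## IV. Comparisons and Discussion

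The table gives $N$ times the minimax MSE for fixed $R\ge1$ and $N\to\infty$.

| Quantizers | Data at the FC | Normalized error |
|---|---|---|
| Identically and privately dithered thresholds | tally | $\Omega(R^2)$ [8] |
| Nonadaptive thresholds | all bits | $\Omega(R)$ (Section II) |
| Thresholds driven by the tally | tally | $\Theta(\sqrt R)$ (Proposition 3) |
| Arbitrary sets driven by the tally | tally | $\Theta(1)$ (Proposition 4) |
| Thresholds driven by all earlier bits | all bits | $\pi/2$ [1], [5] |

For $1\le R\le N^{2/3}$, the time-sharing scheme improves on every nonadaptive threshold design by a factor of order at least $\sqrt R$. For $R\ge N^{2/3}$, it reaches the resolution limit of the counter up to a constant. For $R\le1$, (5) and (10) show that tally feedback can reduce the excess of FQ over $\pi/2$ by at most a constant factor.

The lower bounds of Proposition 3 do not apply to an FC that keeps the ordered bits, such as the ML receiver in [4]. We have not optimized the constants, and we have not determined the exact limiting values in (10).

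## Appendix A
## Proof of Proposition 1

We first prove (6). Put $e_n=\delta S_n-\theta$, $a=\max\{1,\delta\}$ and $V_n=\exp(|e_n|/2\delta)$. If $|e_n|\ge a$, then $|e_n|$ decreases by $\delta$ with probability at least $\Phi(1)>0.84$, and otherwise increases by $\delta$. Since $0.84e^{-1/2}+0.16e^{1/2}<e^{-1/4}$, we have in all cases

$$E[V_{n+1}\mid S_n]\le e^{-1/4}V_n+e^{(a+\delta)/2\delta}.$$

Also $e^{-T/4}V_0\le1$. Iterating gives $E\exp((|e_T|-a)/2\delta)\le C$, which implies (6).

In the scheme, $|j-\theta|\le|e_T|+1/2$ and $a=1$. Let $\theta^*$ be $\theta$ clipped to $[j-2,j+2]$. By (6), $E(\theta^*-\theta)^2\le C/k^2$.

Given $j$, the count $Y$ is binomial with parameters $k^2$ and $p=\Phi(\theta-j)$, and $\theta^*=j+\Psi_2(p)$. Since $|y/k-Y/k^2|\le1/k$,

$$E(\hat\theta-\theta^*)^2\le\frac{E(y/k-p)^2}{\phi^2(2)}\le\frac C{k^2}.$$

This proves the error bound.

There are at most $4R/g$ blocks, each with at most $5k^2$ positions. Step 1 therefore uses $O(Rk+Rk^2/g)$ sensors. Step 2 runs in all blocks simultaneously and uses $O(gk^2)$ sensors. By the choice of $g$, the total is $O(\sqrt R\,k^2+Rk)$. ■

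## Appendix B
## Proof of Proposition 2

By conditioning on the seed, we may assume that the scheme is deterministic. A *node* is a pair $v=(n,s)$ with $0\le n<N$, $|s|\le n$ and $s\equiv n\pmod 2$. Its successors are $(n+1,s\pm1)$, and $\tau_v$ is the threshold used there.

The first lemma adapts the comparison of variance with mean absolute difference that Paterson *et al.* [13] used for the overhang problem. Its cube-root scaling also appears in the coin problem [14].

*Lemma 1:* Consider a Markov path from $(0,0)$ that steps up at $v$ with probability $P_v$. Suppose that $P_v=\Phi(t-\tau_v)$ on a set $\mathcal V$ of $M$ nodes, and that $P_v$ does not depend on $t$ elsewhere. Then the Fisher information about $t$ in the endpoint is at most $CM^{2/3}$.

*Proof:* Fix $t$, and assume that the information $I$ is positive. Let $f$ be the score of the endpoint divided by $\sqrt I$. Let $Q_n$ be the conditional mean of $f$ given the path at time $n$. Write $p_v$ for the probability of visiting $v$, and put $a_v=P_v(1-P_v)$. Let $D_v$ be the value of $Q$ at the upper successor of $v$ minus its value at the lower successor. Differentiating $Ef$ with $f$ held fixed gives

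$$\sqrt I=\sum_{v\in\mathcal V}p_vD_v\,\phi(t-\tau_v). \tag{11}$$

Since $Q$ is a martingale, $\sum_vp_va_vD_v^2=\operatorname{Var}f=1$.

Let $Q'$ be the same martingale along an independent path. Then $|Q_n-Q'_n|$ is a submartingale. When both paths are at $v$, it equals zero and its expected increment is $2a_v|D_v|$. Hence

$$2\sum_vp_v^2a_v|D_v|\le E|Q_N-Q'_N|\le\sqrt2.$$

The function $\phi^3/[\Phi(1-\Phi)]^2$ is continuous and vanishes at infinity, so it is bounded. Each term of (11) is therefore at most

$$C\,(p_va_vD_v^2)^{1/3}(p_v^2a_v|D_v|)^{1/3}.$$

Hölder's inequality gives $\sqrt I\le CM^{1/3}$. ■

There are about $N^2/2$ nodes, so Lemma 1 applied to all of them is weaker than (3). The main step is to count only the nodes near the trajectory for $\theta$. Define

$$A(\theta)=\sum_{n=0}^{N-1}E_\theta S_n,\qquad\text{so that}\qquad|A(\theta)|\le N^2/2.$$

*Lemma 2:* The function $A$ is nondecreasing. There is an absolute constant $C_0$ such that, for every $\theta$ and every $0<h\le N^{-1/4}/2$,

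$$J(\theta)\le C_0\Big(h^{-2}+[A(\theta+h)-A(\theta-h)]^{2/3}\Big). \tag{12}$$

*Proof:*

*1) Coupling.* We use the standard arrow construction of coalescing walks (cf. [15]). Attach independent standard normal variables $W_v$ to the nodes. At parameter $t$, the arrow at $v$ points up if $t+W_v>\tau_v$ and down otherwise. Following the arrows from $(0,0)$ gives a path $S^t$ with the law of the tally at parameter $t$.

Two paths differ by an even number, so they cannot change order without meeting. At a common node, the arrow is monotone in $t$. Thus $S^t_n$ is nondecreasing in $t$, and so is $A$.

Fix $\theta$ and put $L=S^{\theta-h}$, $H=S^{\theta+h}$ and $\Gamma=(L,H)$. For $|t-\theta|<h$, the path $S^t$ lies between $L$ and $H$. The law of $\Gamma$ does not depend on $t$. By convexity of Fisher information,

$$J(\theta)\le EJ_\Gamma,$$

where $J_\Gamma$ is the information at $t=\theta$ in the conditional law of $S_N^t$ given $\Gamma$.

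*2) Three classes of nodes.* Specifying $\Gamma$ restricts each $W_v$ on $L$ or $H$ to an interval and leaves the others free. The arrows therefore remain independent. For a node $v$, write

$$P=\Phi(t-\tau_v),\qquad P_\pm=\Phi(\theta\pm h-\tau_v).$$

Among the nodes on or between the two paths, only the following have arrows whose law depends on $t$. All of them have finite thresholds.

- *Interior nodes* lie strictly between $L$ and $H$. The arrow points up with probability $P$.
- *Lower exits* are nodes of $L$ at which $L$ steps down, excluding common nodes at which $H$ also steps down. The arrow points up with probability $\rho_v=(P-P_-)/(\beta-P_-)$. Here $\beta=P_+$ if $v$ lies on $H$, and $\beta=1$ otherwise.
- *Upper exits* are nodes of $H$, not on $L$, at which $H$ steps up. The arrow points down with probability $(P_+-P)/P_+$.

Give each class its own copy of the parameter. The score for $t$ is the sum of the three partial scores, so

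$$J_\Gamma\le3(J_{\rm int}+J_{\rm low}+J_{\rm up}).$$

The number of interior nodes is at most $\sum_{n<N}(H_n-L_n)$. Lemma 1 and Jensen's inequality give

$$EJ_{\rm int}\le C[A(\theta+h)-A(\theta-h)]^{2/3}.$$

*3) Only one exit matters.* To bound $J_{\rm low}$, condition also on all arrows except those at lower exits. Their law does not involve the parameter of the lower exits, so this can only increase the average information.

The *branch* of a lower exit $v$ steps up from $v$ and then follows the fixed arrows until it meets $L$ or reaches time $N$. Call $v$ *terminal* if its branch never meets $L$ again.

We claim that the path visits every terminal exit until it leaves through one. Suppose instead that it is above a terminal exit $v=(n,L_n)$ at time $n$, on the branch of an earlier nonterminal exit. Its height is then at least $L_n+2$. At time $n+1$ its height is at least $L_n+1$, which is the height of the branch of $v$. From then on, the two follow the same fixed arrows and cannot change order. The path thus never returns to $L$, which is a contradiction.

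It follows that the endpoint is determined by the first terminal exit whose arrow points up. If there is none, the endpoint is $L_N$. Let $r_v$ be the probability that all terminal exits before $v$ have downward arrows. The chain rule for Fisher information bounds the conditional information by

$$\sum_{v\text{ terminal}}r_v\frac{(\rho_v')^2}{\rho_v(1-\rho_v)},\qquad\text{where}\quad\sum_{v\text{ terminal}}r_v\rho_v\le1. \tag{13}$$

All quantities are now evaluated at $t=\theta$.

*4) Bounding the sum.* Put $z=\theta-\tau_v$. Suppose first that $|z|\le1/h$. On $[z-h,z+h]$, the density $\phi$ is within a factor $e^{3/2}$ of $\phi(z)$. Therefore

$$\frac{\rho'_v}{\rho_v}=\frac{\phi(z)}{P-P_-}\le\frac Ch,\qquad1-\rho_v\ge\frac{P_+-P}{P_+-P_-}\ge c.$$

These exits contribute at most $Ch^{-2}\sum r_v\rho_v\le Ch^{-2}$ to (13).

For $|z|>1/h$, we use $r_v\le1$, sum over all such lower exits, and average over $\Gamma$. Given $L$ and $H$ up to time $n$, the current node of $L$ is a lower exit with probability $\beta-P_-$. Its expected contribution is at most

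$$\phi^2(z)\left[\frac1{P-P_-}+\frac1{\beta-P}\right]\le\frac{2\phi^2(z)}{h\,\phi(|z|+h)}\le\frac2h\,e^{-1/(5h^2)},$$

where the last step uses $h\le|z|/4$. There are $N\le h^{-4}$ times $n$, so these contributions total at most $C$. Hence $EJ_{\rm low}\le Ch^{-2}$.

The upper exits are treated by reflection. The only difference is that a common node of $L$ and $H$ may carry a fixed arrow that leaves $H$. We count it as an exit taken with probability one, which contributes no information. Thus $EJ_{\rm up}\le Ch^{-2}$, and (12) follows. ■

*Proof of (7).* Since $A$ is nondecreasing and $|A|\le N^2/2$,

$$\int_{\mathbb R}[A(\theta+h)-A(\theta-h)]\,d\theta\le2hN^2.$$

Averaging (12) and using Jensen's inequality gives

$$\bar J\le C_0\big[h^{-2}+(hN^2/R)^{2/3}\big].$$

The choice $h=R^{1/4}N^{-1/2}/2$ is admissible for $R\le N$ and yields (7).

*Proof of (8).* Put $\mu(z)=2\Phi(z)-1$. Pólya's inequality [16] states that $\mu^2(z)\le1-e^{-2z^2/\pi}$. It gives

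$$G(z)=\frac2\pi\,\frac{e^{-z^2}}{1-\mu^2}\le\frac2\pi(1-\mu^2)^{\pi/2-1}\le\frac2\pi-\frac{\mu^2}3.$$

Let $d(\theta)=2N/\pi-J(\theta)$. Since $E_\theta b_n=E_\theta\,\mu(\theta-\tau_n)$, (3) implies $d(\theta)\ge\frac13\sum_n(E_\theta b_n)^2\ge0$. By the Cauchy-Schwarz inequality, $(E_\theta S_n)^2\le3Nd(\theta)$ for every $n$. Hence

$$A^2(\theta)\le3N^3d(\theta). \tag{14}$$

If the average of $d$ over $[-R,R]$ exceeds $N/10$, then (8) holds. Otherwise the average of $J$ over $[-R/2,R/2]$ is at least $2N/\pi-N/5\ge2N/5$.

Take $h=\sqrt{5C_0/N}$. For $N\ge C/R^2$ we have $h\le\min\{R/4,N^{-1/4}/2\}$. Averaging (12) over $[-R/2,R/2]$ gives

$$\frac N5\le C_0\left(\frac{2h}R\big[A(3R/4)-A(-3R/4)\big]\right)^{2/3}.$$

Thus $A(3R/4)-A(-3R/4)\ge cRN^2$. By monotonicity, $|A|\ge cRN^2/2$ throughout one of the intervals $[3R/4,R]$ and $[-R,-3R/4]$. By (14), $d\ge cR^2N$ on that interval. It makes up one eighth of the range, which proves (8). ■

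## Appendix C
## Proof of Proposition 3

*Upper bound in (9).* We may round $R$ up to an integer. Let $C_1$ be the constant in the sensor count of Proposition 1. If $N\ge2C_1R$, apply that proposition with

$$k=\left\lfloor\min\left\{\Big(\frac N{2C_1\sqrt R}\Big)^{1/2},\ \frac N{2C_1R}\right\}\right\rfloor\ge1.$$

Otherwise use delta modulation with $\delta=2R/N$ and $\hat\theta=\delta S_N$. Then $\delta\ge1/C_1$, so (6) bounds the MSE by $CR^2/N^2$.

*Lower bound in (9).* For each seed, the estimate takes at most $N+1$ values. At least half of $[-R,R]$ lies at distance at least $R/(2N+2)$ from all of them. The uniform prior therefore gives $\mathcal E\ge cR^2/N^2$.

For $R\le N$, (4) with the cosine prior and (7) give

$$\mathcal E\ge(2\bar J+\pi^2/R^2)^{-1}\ge c\sqrt R/N.$$

For $R>N$, this bound follows from the previous one.

*Proof of (10).* The upper bound follows from (5) for $R\le1$ and from (9) for $R\ge1$.

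For the lower bound with $R\le1$, fix $\epsilon>0$. Choose a prior in (4) with $\lambda\le(1+\epsilon)/(2R)$ and $\int(\lambda')^2/\lambda<\infty$. Apply (8), let $N\to\infty$, and then let $\epsilon\to0$. This gives

$$\liminf_{N\to\infty} N\mathcal E\ge(2/\pi-cR^2)^{-1}\ge\pi/2+cR^2.$$

For $R\ge1$, monotonicity of $\mathcal E$ in $R$ and (9) give the lower bound $\max\{\pi/2+c,\ c\sqrt R\}$. This is at least $\pi/2+c'\sqrt R$ for an absolute constant $c'>0$. ■

## Appendix D
## Proof of Proposition 4

The lower bound follows from (4) with $J\le N$, together with the counting argument in Appendix C.

For the upper bound, delta modulation handles $N\le CR$. It then suffices to attain MSE $O(k^{-2})$ with $O(k^2+Rk)$ sensors, for integers $R,k\ge1$. We use periodic quantizers, as in [6], and acquire the fine part of $\theta$ first.

Suppose that the position lies in $\{0,\dots,\ell-1\}$. Relabel it by multiplying by $m+1$, and run $m$ up-rounds with quantizers that depend on its old value. Then relabel to consecutive integers, keeping the old value and any nondecreasing function of the new count. We call this a *query of length $m$*. It costs $O(\ell m)$ sensors.

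Let $m=k^2+R$, and let $U$ denote a fresh uniform variable on $[-1,1]$ taken from the seed. Make two queries of length $m$ with the sets $\{\cos x>U\}$ and $\{\sin x>U\}$, keeping only the majorities. The bit means are $e^{-1/2}\cos\theta$ and $e^{-1/2}\sin\theta$. The majorities select a quadrant with center $u\in\{\pm\pi/4,\pm3\pi/4\}$. By Hoeffding's inequality, except with probability $Ce^{-cm}$,

$$\theta=u+2\pi l+\alpha,\qquad l\in\mathbb Z,\quad|l|\le R,\quad|\alpha|\le3\pi/8.$$

Make a third query of length $m$ with the set $\{\sin(x-u)>U\}$. Keep the fraction of positive bits, rounded down to a multiple of $1/k$. The bit mean is $e^{-1/2}\sin\alpha$, so clipped inversion gives an estimate $\hat\alpha$ with MSE $O(k^{-2})$. These three queries cost $O(m)$ sensors and leave at most $4(k+1)$ positions.

Next we find the binary digits of $l$, starting with the least significant. Given $r=l\bmod2^i$, make a query of length $m_i=\lceil(k+R)3^{-i}\rceil$ with the set

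$$\Big\{x:\ \cos\frac{x-u-2\pi r}{2^{i+1}}>0\Big\},$$

and keep the majority. A sensor reports the wrong digit only if $|w_n|\ge(5\pi/8)2^i$. This has probability $q_i\le\exp(-1.9\cdot4^i)$. The majority is therefore wrong with probability at most $(4q_i)^{m_i/2}\le\exp(-4^im_i/4)$. These probabilities sum to at most $Ce^{-(k+R)/4}$.

The first $\lceil\log_2(2R+1)\rceil$ digits determine $l$. Their total cost is $\sum_iO(k2^im_i)=O(k^2+Rk)$. The FC outputs $u+2\pi\hat l+\hat\alpha$, clipped to $[-R,R]$. Its MSE is at most $Ck^{-2}+CR^2e^{-c(k+R)}=O(k^{-2})$. ■
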